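\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ep}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\title{A short proof of Kagan's two-sample KLR-theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Take two independent iid samples $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_n$ with finite variances, and let $n\geq 3$, $ab>0$. Kagan (2019) showed that $a\bar X+b\bar Y$ has constant regression on the vector of summed residuals $X_j-\bar X+Y_j-\bar Y$ exactly when both samples are Gaussian. His proof rests on the Zinger--Linnik extension of Cram\'er's decomposition theorem.

We give a short, self-contained proof that quotes no decomposition theorem. The regression condition yields a Stein-type identity, and one family of monotone test functions gives at once the existence of all moments and their Gaussian growth. The argument also reproves the Zinger--Linnik theorem for an identity holding on an interval around zero.
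\end{abstract}

\section{Introduction and the key lemma}

Consider an iid sample $X_1,\ldots,X_n$ of size $n\geq 3$ with a finite mean, and write $\bar X$ for its average. By the KLR-theorem of Kagan, Linnik and Rao (1965),
\[
E\{\bar X\mid X_1-\bar X,\ldots,X_n-\bar X\}={\rm const}
\]
only if the sample is Gaussian. (Throughout, constants count as Gaussian.)

Kagan (2019) found a two-sample version, Theorem 1 below. He reduces it to the following theorem of Zinger and Linnik (1955): if $f_1,\ldots,f_m$ are characteristic functions, $\alpha_1,\ldots,\alpha_m>0$ and
\begin{equation}\label{ZL}
\prod_{j=1}^m f_j(t)^{\alpha_j}=e^{-ct^2/2}
\end{equation}
near $t=0$ for some $c\geq 0$, then every $f_j$ is Gaussian. All the difficulty lies in this theorem. A fractional power of a characteristic function need not be a characteristic function, so the tail comparison that starts the proof of Cram\'er (1936) is unavailable. The classical proof (see Kagan {\it et al.} (1973) or Linnik and Ostrovskii (1977)) takes four steps to make up for it. It symmetrizes the $f_j$, establishes the moments one at a time by repeated differentiation of (\ref{ZL}), estimates derivatives of all orders to get analyticity near zero, and continues the $f_j$ to the whole plane. Only then can it finish as Cram\'er did.

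Here those four steps are replaced by the single inequality (\ref{ineq}), applied to the functions (\ref{test}). No characteristic function is differentiated more than twice before it is known to be entire.

The tools have their own history. Identity (\ref{stein}) is of the type introduced by Stein (1972); for the passage to such identities from differential equations for characteristic functions, see Arras {\it et al.} (2017). The positivity (\ref{pos}) is Chebyshev's covariance inequality, which also underlies the zero-bias transformation of Goldstein and Reinert (1997). Moment bounds are derived from Stein identities in Chatterjee (2007) and Ledoux {\it et al.} (2015), and combining $\ep^{-1}\sin\ep x$ with Fatou's lemma is a textbook way to prove that a moment exists. The last two paragraphs of the proof of Lemma 1 are the usual ending of Cram\'er's theorem, with the Borel--Carath\'eodory coefficient bound in place of Hadamard's theorem, as in Forr\'e (2026, Appendix A.5). What I have not found in earlier work is the use of monotone test functions to remove the weights $\alpha_j$.

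\begin{lemma}
Let $Z_1,\ldots,Z_m$ be independent random variables with zero means, finite variances and characteristic functions $f_1,\ldots,f_m$. Let $\alpha_1,\ldots,\alpha_m>0$, $c\geq 0$ and $\delta>0$. If the $f_j$ have no zeros in $(-\delta,\delta)$ and
\begin{equation}\label{ode}
\sum_{j=1}^m\alpha_j\frac{f_j'(t)}{f_j(t)}=-ct,\qquad |t|<\delta,
\end{equation}
then every $Z_j$ is Gaussian.
\end{lemma}

\noindent
{\it Proof of Lemma 1}. Dividing (\ref{ode}) by the smallest $\alpha_j$, we may assume that all $\alpha_j\geq 1$. Put $S=Z_1+\ldots+Z_m$. By independence, $E\{Z_je^{itS}\}=-i\,(f_j'/f_j)(t)\,Ee^{itS}$. So (\ref{ode}) says that
\begin{equation}\label{stein}
\sum_{j=1}^m\alpha_jE\{Z_jh(S)\}=c\,Eh'(S)
\end{equation}
for $h(x)=e^{itx}$, $|t|<\delta$. The derivative of (\ref{ode}) at zero gives $\sum\alpha_jEZ_j^2=c$, which is (\ref{stein}) for $h(x)=x$. Thus (\ref{stein}) holds for every finite linear combination $h$ of these functions. Such an $h$ has a bounded derivative, so all the expectations involved exist.

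If such an $h$ is real and nondecreasing, then
\begin{equation}\label{pos}
E\{Z_jh(S)\}=E\bigl\{Z_j\,[h(S)-h(S-Z_j)]\bigr\}\geq 0,
\end{equation}
because $Z_j$ has mean zero and is independent of $S-Z_j$. Replacing each $\alpha_j$ in (\ref{stein}) by $1$ therefore gives
\begin{equation}\label{ineq}
E\{Sh(S)\}\leq c\,Eh'(S).
\end{equation}

Fix an integer $k\geq 0$. For $\ep>0$ with $2k\ep<\delta$, take
\begin{equation}\label{test}
h_\ep(x)=\int_0^x\Bigl(\frac{\sin\ep u}{\ep}\Bigr)^{2k}du .
\end{equation}
This function is nondecreasing, and it is a linear combination of $x$ and the $e^{2il\ep x}$ with integers $|l|\leq k$. Hence (\ref{ineq}) applies to it. Moreover $xh_\ep(x)\geq 0$, $h_\ep'(x)\leq x^{2k}$, and $h_\ep(x)\to x^{2k+1}/(2k+1)$ as $\ep\to 0$. By Fatou's lemma,
\[
ES^{2k+2}\leq(2k+1)\,c\,ES^{2k}.
\]
By induction $ES^{2k}/(2k)!\leq(c/2)^k/k!$, and so $E\cosh yS\leq e^{cy^2/2}$ for real $y$. Jensen's inequality gives $Ee^{y(S-Z_j)}\geq 1$, whence $Ee^{yZ_j}\leq Ee^{yS}\leq 2e^{cy^2/2}$ by independence. Thus each $f_j(z)=Ee^{izZ_j}$ is entire, and
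\begin{equation}\label{growth}
|f_j(z)|\leq 2e^{c|z|^2/2},\qquad z\in\mathbb C.
\end{equation}

By the identity theorem, (\ref{ode}) now holds between meromorphic functions on $\mathbb C$. The residue of its left side at any point is $\sum\alpha_j\nu_j$, where $\nu_j\geq 0$ is the order of vanishing of $f_j$ there. The right side has no poles, so no $f_j$ has a zero.

Fix $j$ and write $f_j=e^L$ with $L(z)=\sum_{k\geq 1}\lambda_kz^k$ entire. By (\ref{growth}), the function $P(\theta)=\log 2+cr^2/2-{\rm Re}\,L(re^{i\theta})$ is nonnegative for each $r>0$. Integrating the series term by term, we get for $k\geq 1$
\[
\pi|\lambda_k|r^k=\Bigl|\int_0^{2\pi}P(\theta)e^{-ik\theta}d\theta\Bigr|
\leq\int_0^{2\pi}P(\theta)\,d\theta=2\pi\,(\log 2+cr^2/2).
\]
Letting $r\to\infty$ gives $\lambda_k=0$ for $k\geq 3$. The first two moments of $Z_j$ determine $\lambda_1$ and $\lambda_2$, and $f_j(t)=\exp(-t^2EZ_j^2/2)$. \hfill$\Box$

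\section{The main result}

From now on $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_n$ are two independent iid samples with characteristic functions $f_1$ and $f_2$. Put
\[
R=(R_1,\ldots,R_n),\qquad R_j=X_j-\bar X+Y_j-\bar Y .
\]

\begin{theorem}[Kagan, 2019]
Suppose that $EX_1^2<\infty$, $EY_1^2<\infty$, $n\geq 3$ and $ab>0$. Then
\begin{equation}\label{reg}
E\{a\bar X+b\bar Y\mid R\}={\rm const}
\end{equation}
if and only if $X_1$ and $Y_1$ are both Gaussian.
\end{theorem}

\noindent
{\it Proof of Theorem 1}. For Gaussian samples, $a\bar X+b\bar Y$ and $R$ are jointly Gaussian and uncorrelated. They are therefore independent, and (\ref{reg}) holds.

For the converse we start from the same functional equation as Kagan. We may take $a,b>0$. Centering the samples does not change $R$, so we may also take $EX_1=EY_1=0$, and the constant in (\ref{reg}) is then zero. Choose $\delta>0$ such that $f_1f_2$ has no zeros in $(-\delta,\delta)$. On this interval $g=af_1'/f_1+bf_2'/f_2$ is continuously differentiable, and $g(0)=0$.

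If $\sum t_j=0$ and all $|t_j|<\delta$, then $\sum t_jR_j=\sum t_j(X_j+Y_j)$, and independence gives
\begin{equation}\label{fourier}
E\bigl\{(a\bar X+b\bar Y)\,e^{i\sum t_jR_j}\bigr\}
=-\frac{i}{n}\Bigl(\sum_{j=1}^n g(t_j)\Bigr)\prod_{j=1}^n f_1(t_j)f_2(t_j).
\end{equation}
The left side vanishes by (\ref{reg}). As $n\geq 3$, we can use the point $(t+u,-t,-u,0,\ldots,0)$ with $|t|<\delta$ and $u$ small, and get
\[
g(t+u)+g(-t)+g(-u)=0 .
\]
Differentiating in $u$ at $u=0$ shows that $g'(t)=g'(0)$. Hence
\begin{equation}\label{linear}
g(t)=-ct\quad\mbox{for }|t|<\delta,\qquad c=aEX_1^2+bEY_1^2 .
\end{equation}
This is (\ref{ode}) for $Z_1=X_1$, $Z_2=Y_1$, and Lemma 1 shows that both are Gaussian. \hfill$\Box$

\bigskip
Lemma 1 also gives the Zinger--Linnik theorem as stated in Section 1, with no moment assumption. Indeed, no factor in (\ref{ZL}) exceeds $1$ in modulus, so $|f_j(t)|^2\geq e^{-ct^2/\alpha_j}$ near zero. If $Z_j,Z_j'$ are independent with characteristic function $f_j$, then for small $t$
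\[
E\{1-\cos t(Z_j-Z_j')\}=1-|f_j(t)|^2\leq ct^2/\alpha_j .
\]
Fatou's lemma gives $E(Z_j-Z_j')^2<\infty$, and hence $EZ_j^2<\infty$. The logarithmic derivative of (\ref{ZL}) is (\ref{ode}). At $t=0$ it reads $\sum\alpha_jEZ_j=0$, so it remains true after the $Z_j$ are centered, and the lemma applies.

\bigskip
Kagan (2019) has two companion theorems on Gaussian components, the second modelled on Lukacs (1942). They need no decomposition theorem. We include them for completeness, with essentially his proofs. Let both variances be finite, put $c={\rm var}\,X_1-{\rm var}\,Y_1$, and consider the condition
\begin{equation}\label{comp}
f_1(t)=f_2(t)\,e^{-ct^2/2},\qquad t\in\mathbb R .
\end{equation}
For $c=0$ it says that the two laws coincide. Otherwise it says that the law with the larger variance is the convolution of the other one with $N(0,|c|)$.

\begin{theorem}[Kagan, 2019]
Suppose that both variances are finite, $f_1f_2$ has no real zeros and $n\geq 3$. Then $E\{\bar X\mid R\}=E\{\bar Y\mid R\}$ if and only if (\ref{comp}) holds.
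\end{theorem}

\noindent
{\it Proof of Theorem 2}. Either condition forces $EX_1=EY_1$, and we may subtract this common mean. The derivations of (\ref{fourier}) and (\ref{linear}) did not use the signs of $a$ and $b$, so they apply with $a=1$, $b=-1$, $\delta=\infty$. In this case (\ref{linear}) is equivalent to (\ref{comp}), which proves necessity.

Conversely, (\ref{linear}) makes the left side of (\ref{fourier}) vanish whenever $\sum t_j=0$. Since $\sum R_j=0$, it then vanishes on all of $\mathbb R^n$. Uniqueness of Fourier transforms of finite signed measures gives $E\{\bar X-\bar Y\mid R\}=0$. \hfill$\Box$

\bigskip
Write $s_X^2=\sum(X_j-\bar X)^2/(n-1)$, and define $s_Y^2$ in the same way.

\begin{theorem}[Kagan, 2019]
Suppose that both means are zero, both variances are finite, $f_1f_2$ has no real zeros and $n\geq 2$. Then $E\{s_X^2-s_Y^2\mid\bar X+\bar Y\}=c$ if and only if (\ref{comp}) holds.
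\end{theorem}

\noindent
{\it Proof of Theorem 3}. The statistic $s_X^2$ is the average of $(X_j-X_k)^2/2$ over the pairs $j<k$, and similarly for $s_Y^2$. With $g=f_1'/f_1-f_2'/f_2$, this gives
\[
E\bigl\{(s_X^2-s_Y^2-c)\,e^{itn(\bar X+\bar Y)}\bigr\}=-\{g'(t)+c\}\,\{f_1(t)f_2(t)\}^n .
\]
By the same uniqueness theorem, the regression condition is equivalent to $g'\equiv-c$. Since $g(0)=0$, this is equivalent to (\ref{comp}). \hfill$\Box$

\section*{References}
\setlength{\parindent}{0pt}
\setlength{\parskip}{6pt}

Cram\'er, H. \"Uber eine Eigenschaft der normalen Verteilungsfunktion. {\it Math. Z.}, {\bf 41} (1936), 405--414.

Lukacs, E. A characterization of the normal distribution. {\it Ann. Math. Stat.}, {\bf 13} (1942), 91--93.

Zinger, A. A., Linnik, Yu. V. On an analytic generalization of the Cram\'er theorem (in Russian). {\it Vestnik Leningrad. Univ.}, no.~11 (1955), 51--56.

Kagan, A. M., Linnik, Yu. V., Rao, C. R. On a characterization of the normal law based on a property of the sample average. {\it Sankhy\=a}, {\bf A 27} (1965), 405--406.

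Stein, C. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In: {\it Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, {\bf 2} (1972), 583--602.

Kagan, A. M., Linnik, Yu. V., Rao, C. R. {\it Characterization Problems in Mathematical Statistics}. Wiley, New York (1973).

Linnik, Yu. V., Ostrovskii, I. V. {\it Decomposition of Random Variables and Vectors}. Amer. Math. Soc., Providence (1977).

Goldstein, L., Reinert, G. Stein's method and the zero bias transformation with application to simple random sampling. {\it Ann. Appl. Probab.}, {\bf 7} (1997), 935--952.

Chatterjee, S. Stein's method for concentration inequalities. {\it Probab. Theory Related Fields}, {\bf 138} (2007), 305--321.

Ledoux, M., Nourdin, I., Peccati, G. Stein's method, logarithmic Sobolev and transport inequalities. {\it Geom. Funct. Anal.}, {\bf 25} (2015), 256--306.

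Arras, B., Azmoodeh, E., Poly, G., Swan, Y. Stein characterizations for linear combinations of gamma random variables. arXiv:1709.01161 (2017).

Kagan, A. M. The KLR-theorem revisited. arXiv:1902.06800 (2019).

Forr\'e, P. Foundations of independent component analysis. arXiv:2608.13229 (2026).

\end{document}
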